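# Gaussian cubature and the decomposition property

Claude

*Autonomous unpublished manuscript*

### A classification in two variables

**Abstract.** The Gauss–Jacobi procedure turns orthogonal polynomials with a Gaussian cubature into an orthogonal discrete transform. Algorithms of Cooley–Tukey type use a polynomial map of degree $m\ge2$ under which the nodes of level $mn$ are the preimage of the nodes of level $n$. In two variables, and for the total degree, we determine all positive definite functionals that have both properties at every level. Up to a real affine change of coordinates they are the symmetric squares of the univariate ones. Unless its support is totally disconnected, such a functional is the Chebyshev measure of the first kind of type $C_2$. The others live on symmetric squares of Cantor Julia sets, and their orthogonal transforms of level $n=m^k$ also take $O(n^2\log n)$ operations.

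## 1 Introduction

The discrete cosine transform is both orthogonal and fast. In algebraic signal processing these two properties have different sources. Orthogonality comes from Gaussian quadrature, through the Gauss–Jacobi procedure [25]. The fast algorithm comes from the identity $T_{mn}=T_n\circ T_m$ for Chebyshev polynomials [19].

In several variables both sources are scarce. The existence of a Gaussian cubature is an overdetermined condition [17]. The classical examples are the symmetric powers of univariate measures, due to Berens, Schmid and Xu [5], and the Chebyshev measure of the second kind on the deltoid [18].

Decomposition has mostly been studied for commuting families of maps. In one variable, a commuting family with a member of each degree consists of monomials or Chebyshev polynomials, up to conjugation [7]. Commuting endomorphisms of projective space are similarly rigid [10]. Multivariate Chebyshev polynomials gave a fast algorithm on the hexagonal lattice in [20].

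Seifert [22], building on [23], develops both themes in several variables. His transform of type $A_2$ is fast, and his transform of type $C_2$ is fast and orthogonal. This raises the question of which other systems of orthogonal polynomials have a Gaussian cubature together with a decomposition.

An FFT needs only one map and its iterates, so the results on commuting families do not apply. In one variable, every polynomial with real Julia set decomposes the orthogonal polynomials of its equilibrium measure [1, 6]; see also [15]. Combining this with [5] and with Ueda's symmetric products of maps [24] gives examples in every dimension. These differ from the FFTs on fractals in [16], which use exponentials.

The substance of this paper is the converse in two variables. We assume no symmetry, no lattice structure and no regularity of the measure. We show that the cubature nodes force the map to preserve a family of lines. Maps that are known to preserve such a family were classified by Dabija and Jonsson [8]; see also [13]. Our last step is a direct treatment of the case of their theorem that we need.

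The paper is organized as follows. Sect. 2 defines decomposable pairs, constructs the symmetric powers and derives their fast algorithm (Theorem 1). Sect. 3 shows that two consecutive sets of nodes are the base points of a pencil of curves. In Sect. 4 a count along this pencil locates the folds of the map, and in Sect. 5 the folds yield the invariant lines. Sect. 6 contains the classification in two variables (Theorem 2), the resulting characterization of the $C_2$ transform, and the determination of the planar equilibrium measures that have Gaussian cubature at every level.

## 2 Decomposable pairs and their fast transforms

Let $\Pi=\mathbb R[x_1,\dots,x_d]$, and let $\Pi_n$ consist of the polynomials of total degree at most $n$. Let $\mathcal L$ be a linear functional with $\mathcal L(1)=1$ and $\|p\|^2:=\mathcal L(p^2)>0$ for $p\neq0$. Denote by $\mathcal V_n$ the orthogonal complement of $\Pi_{n-1}$ in $\Pi_n$, by $\mathbb P_n$ an orthonormal basis of it, and put $K_n(x,y)=\sum_{k\le n}\mathbb P_k(x)^\top\mathbb P_k(y)$.

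We recall some facts from [12, Ch. 3]. The set $V_n\subset\mathbb C^d$ of common zeros of $\mathbb P_n$ is real and has at most $\dim\Pi_{n-1}=\binom{n+d-1}{d}$ points. We call $\mathcal L$ *Gaussian* if equality holds for all $n\ge1$. This is automatic for $d=1$. For Gaussian $\mathcal L$, the cubature
$$\mathcal L_n(p)=\sum_{y\in V_n}\lambda_n(y)p(y),\qquad \lambda_n(y)=1/K_{n-1}(y,y),$$
agrees with $\mathcal L$ on $\Pi_{2n-1}$. Hence $\mathcal V_n$ consists of the $p\in\Pi_n$ that vanish on $V_n$, and each *node* $y\in V_n$ has a Lagrange polynomial $l_y\in\Pi_{n-1}$. The square matrix
$$\mathcal F_n^{\rm orth}=\big[\sqrt{\lambda_n(y)}\,P(y)\big]_{y\in V_n,\ P\in\mathbb P_0\cup\dots\cup\mathbb P_{n-1}}$$
is orthogonal. It is the Gauss–Jacobi transform of level $n$.

**Definition 1.** A *decomposable pair* of radix $m\ge2$ consists of a Gaussian functional $\mathcal L$ and a polynomial map $F\colon\mathbb C^d\to\mathbb C^d$ of degree $m$ such that
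$$F^{-1}(V_n)=V_{mn}\qquad\text{for all }n\ge1 .$$

This is the decomposition $\langle\mathbb P_{mn}\rangle=\langle\mathbb P_n\circ F\rangle$, read up to radicals as in [22].

We need some standard complex dynamics [4, 11]. A polynomial map $F$ of degree $m\ge 2$ is *regular* if its homogeneous part $F_h$ of degree $m$ vanishes only at $0$. A regular map has the following properties.

* The trace $\operatorname{Tr}p(y)=\sum_{F(x)=y}p(x)$, taken with multiplicities, is a polynomial of degree at most $(\deg p)/m$.
* The function $G=\lim m^{-k}\log^+|F^k|$ is continuous and plurisubharmonic, and $G\circ F=mG$. It vanishes exactly on the compact set $J=J_F$ of points with bounded orbit.
* The Bernstein–Walsh inequality $|p|\le\|p\|_J\exp(G\deg p)$ holds, where $\|\cdot\|_J$ is the supremum norm on $J$.
* The equilibrium measure $\mu_F$ charges no proper algebraic set, and $\mu_F(\operatorname{Tr}p)=m^d\mu_F(p)$. Its support is the Shilov boundary of $J$.
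* For $y$ outside a proper algebraic set, the fibres $F^{-k}(y)$ equidistribute towards $\mu_F$.

**Example 1.** Let $F$ be regular with $\operatorname{supp}\mu_F\subset\mathbb R^d$. Then $F$ is real and $\mathcal L=\mu_F$ is positive definite. For $P\in\mathcal V_n$ and $\deg r<mn$ we have $\mathcal L(r\cdot P\circ F)=m^{-d}\mathcal L(P\operatorname{Tr}r)=0$. Thus $\mathcal V_n\circ F\subset\mathcal V_{mn}$. For $d=1$ this says that the pair is decomposable [1, 6]. One may take $f(s)=s^2-c$ with $c\ge2$. The value $c=2$ gives the Chebyshev polynomials, and $c>2$ gives a Cantor set.

Let $e=(e_1,\dots,e_d)$ be the elementary symmetric functions of $s_1,\dots,s_d$. The *$d$-th symmetric power* of a univariate pair $(\sigma,f)$ is defined by
$$\mathcal L(p)=\sigma^{\otimes d}(p\circ e),\qquad F(e(s))=e(f(s_1),\dots,f(s_d)).$$

**Proposition 1.** *The symmetric powers of a univariate decomposable pair with nodes $Z_n$ are decomposable, with nodes $V_n=e(Z_n^d)$.*

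*Proof.* The cubature part is the argument of [5]. Composition with $e$ identifies $\Pi_n$ with the symmetric polynomials of degree at most $n$ in each variable. In particular $\deg F=m$. Let $p_i$ be the orthonormal polynomials of $\sigma$. The symmetrized products $p_{i_1}(s_1)\cdots p_{i_d}(s_d)$ with $n=i_1\ge\dots\ge i_d$ form an orthogonal basis of $\mathcal V_n$. They vanish on $e(Z_n^d)$, which has $\binom{n+d-1}{d}$ points and is therefore $V_n$. Finally, $f^{-1}(Z_n)=Z_{mn}$ gives $F^{-1}(V_n)=V_{mn}$. ∎

The next two lemmas hold for every decomposable pair.

**Lemma 1.** *The map $F$ is real and regular, and $J=\operatorname{supp}\mu_F\subset\mathbb R^d$. Each point of $J$ is a limit of nodes whose levels tend to infinity.*

*Proof.* The imaginary part of $F$ has degree at most $m$ and vanishes on $V_{2m}$, so it is zero. Since $F^{-1}(V_1)$ is finite and non-empty, $F$ is dominant. No finite fibre is larger than the generic one, and $|V_{mn}|/|V_n|\to m^d$. So the generic fibre has at least $m^d$ points. An intersection of $d$ projective hypersurfaces of degree $m$ has at most $m^d$ irreducible components [14, §12.3]. There is therefore no solution at infinity, and $F$ is regular.

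The nodes are Zariski dense, so the preimages of some node equidistribute. These preimages are nodes. Hence $\operatorname{supp}\mu_F$ is real and consists of limits of nodes. A compact subset of $\mathbb R^d$ is polynomially convex, so $J$ equals its Shilov boundary. ∎

**Lemma 2.** *One has $\mathcal V_n\circ F\subset\mathcal V_{mn}$. There is a polynomial $W\neq0$ such that $\omega=W/\operatorname{Jac}F$ and $Ep=\operatorname{Tr}(\omega p)$ have the following properties.*

1. *$E1=1$, $\deg Ep\le(\deg p)/m$, and $\mathcal L(q\,Ep)=\mathcal L(p\cdot q\circ F)$.*
2. *If $y\in V_n$ and $\deg r\le mn$, then $\lambda_n(y)\,Er(y)=\sum_{x\in F^{-1}(y)}\lambda_{mn}(x)r(x)$.*
3. *$W\operatorname{Jac}F\ge0$ on $J$, and $E$ preserves non-negativity on $J$. The functional $\mathcal L$ is given by a probability measure $\mu$ on $J$.*
4. *If $\omega$ is a polynomial, then $\omega=m^{-d}$.*

*Proof.* For $P\in\mathcal V_n$ the polynomial $P\circ F\in\Pi_{mn}$ vanishes on $V_{mn}$, so it lies in $\mathcal V_{mn}$. Hence $Ep=\sum_n\mathcal L(p\cdot\mathbb P_n\circ F)^\top\mathbb P_n$ satisfies (1), and (1) gives $E(p\cdot q\circ F)=q\,Ep$. By duality for complete intersections [21], every linear operator on $\Pi$ with the last property has the form $p\mapsto\operatorname{Tr}(Wp/\operatorname{Jac}F)$ with $W\in\Pi$.

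For (2), evaluate the two sides of $\mathcal L(l_y\,Er)=\mathcal L(r\cdot l_y\circ F)$ by $\mathcal L_n$ and $\mathcal L_{mn}$.

By (2), $Er(y)\ge\min_{F^{-1}(y)}r$ at nodes of high level. By Lemma 1 the same holds for all $y\in J$. So $E$ preserves non-negativity on $J$, and $\omega\ge0$ over the regular values in $J$. The points over regular values are dense in $J$, which gives $W\operatorname{Jac}F\geq0$. For large $k$ the polynomial $E^kr$ is the constant $\mathcal L(r)$. Thus $\mathcal L(r)\ge0$ if $r\ge0$ on $J$, and (3) follows.

For (4), let $q(y)=\prod_{F(x)=y}\omega(x)$. Then $p=(q\circ F)/\omega$ is a polynomial of degree $m\deg q-\deg\omega$, and $Ep=m^dq$. By (1), $\omega$ is constant, and $E1=1$ gives its value. ∎

In one variable the functions $s^h/W$ serve as a transversal for the bottom-up factorization of [22, Thm. 1].

**Theorem 1 (FFT for symmetric powers).** *Fix $d$ and a univariate decomposable pair $(\sigma,f)$ of radix $m$. Equip its $d$-th symmetric power with the normalized symmetrized products as basis. For $n=m^k$, the transform $\mathcal F_n^{\rm orth}$ and its inverse can be applied in $O(n^d\log n)$ arithmetic operations with precomputed constants.*

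*Proof.* Let first $d=1$ and $\mathcal F_n=[p_i(s)]_{s\in Z_n,\,i<n}$. Write $(f(s)-f(t))/(s-t)=\sum_{h<m}s^hr_h(t)$, where $\deg r_h<m$. Lagrange interpolation on the fibres of $f$ gives
$$W(s)\,p_i(s)=\sum_{h<m}s^h\,E(r_hp_i)(f(s)).$$
The coefficient of $p_l$ in $E(r_hp_i)$ is $\sigma(r_hp_i\cdot p_l\circ f)$. Since $p_l\circ f$ is a multiple of $p_{ml}$, this coefficient vanishes unless $|i-ml|<m$.

On $Z_{mn}$ we have $p_n\circ f=0$. Each point of $Z_n$ has $m$ distinct preimages, so $W\ne0$ on $Z_{mn}$ by Lemma 2(2). Therefore
$$\mathcal F_{mn}=[D_0Q\,|\cdots|\,D_{m-1}Q]\,(I_m\otimes\mathcal F_n)\,C .$$
Here $D_h=\operatorname{diag}(s^h/W(s))$, the $0$–$1$ matrix $Q$ records the map $f\colon Z_{mn}\to Z_n$, and $C$ has at most $2m$ non-zero entries per column. By recursion, $\mathcal F_n$ and its transpose cost $O(n\log n)$ operations.

For general $d$, the transform is the restriction to symmetric tensors of the $d$-th tensor power of the univariate $\mathcal F_n^{\rm orth}$. Its inverse is its transpose. ∎

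## 3 The pencil through two consecutive sets of nodes

**From now on $d=2$ and $(\mathcal L,F)$ is a decomposable pair.** Fix $R\ge1$ with $J\subset\{|x|\le R\}$, and write $x\wedge y=x_1y_2-x_2y_1$.

The map $F$ extends to the projective plane and induces a rational map $g$ of degree $m$ on the line at infinity $L_\infty$. Let $\mu_g$ be the equilibrium measure of $g$ and $J_g$ its support. Representing points $q\in L_\infty$ by unit vectors, one has [4]
$$G_h(x):=\lim_{t\to\infty}\big(G(tx)-\log t\big)=\int\log|q\wedge x|\,d\mu_g(q)+\text{const},\tag{1}$$
locally uniformly for $x\ne0$.

In local coordinates with $L_\infty=\{z=0\}$, the map reads $(z,w)\mapsto(z^m\cdot\text{unit},\,g(w)+O(z))$. This has the following consequence, which also holds for the iterates of $F$.

> (∗) Let $q$ be non-critical for $g$. Near $q$, the preimage of a smooth germ transversal to $L_\infty$ at $g(q)$ is again such a germ, and it covers the first one like $z\mapsto z^m$. Taking preimages multiplies the order of contact of two such germs by $m$.

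Fix $N\ge2$. Put $K=K_{N-1}$ and $A_i=\mathcal L(x_i\mathbb P_{N-1}\mathbb P_N^\top)$, so that $\|A_i\|\le R$. Define
$$X(x,y)=\big(\mathbb P_{N-1}(x)^\top A_i\,\mathbb P_N(y)\big)_{i=1,2},\qquad X(x)=X(x,x).$$
Xu's Christoffel–Darboux formula [12, Ch. 3] reads
$$(x-y)K(x,y)=X(y,x)-X(x,y).\tag{2}$$
Integrating it against the reproducing kernel gives
$$X(y,x)=\int(x-t)\,K(x,t)K(y,t)\,d\mu(t).\tag{3}$$
So for real $x$, the vector $X(x)$ is a positive multiple of $x-t$ for some $t$ with $|t|\le R$. In particular $X$ points outwards for $|x|>R$, and all nodes lie in $|x|\le R$.

The next result is in the spirit of the converse to the Cayley–Bacharach theorem [9].

**Proposition 2.** *There are $u,v\in\mathcal V_N$, of norm $O(N^{1/4})$, with the following properties. Write $u_\theta=u\cos\theta+v\sin\theta$.*

1. *$(u\,dv-v\,du)(\xi)=X\wedge\xi$.*
2. *The common zeros of $u$ and $v$ in the projective plane are the $N^2$ points of the disjoint union $V_{N-1}\cup V_N$, and they are simple. The points of $V_N$ are sources of $X$, and those of $V_{N-1}$ are sinks.*
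3. *Each curve $\Gamma_\theta=\{u_\theta=0\}$ has $N$ distinct real points at infinity.*
4. *No $\Gamma_\theta$ meets the open set $\mathcal C=\{x\in\mathbb C^2:|\operatorname{Im}x\wedge\operatorname{Re}x|>R\,|\operatorname{Im}x|\}$.*

*Proof.* Let $U$ be the space of $p\in\mathcal V_N$ that vanish on $V_{N-1}$. We first show $\dim U\le2$.

The functional $h=\mathcal L_N-\mathcal L_{N-1}$ vanishes on $\Pi_{2N-3}$, and $h(P^2)=\|P\|^2$ for $P\in\mathcal V_{N-1}$. So $h$ is positive on the squares of non-zero forms of degree $N-1$. In particular $h((x_1^2+x_2^2)q^2)>0$ for every non-zero form $q$ of degree $N-2$. The map $p\mapsto h(p\,\cdot)$, from forms of degree $N$ to functionals on forms of degree $N-2$, is therefore onto. Its kernel has dimension two, and taking leading forms embeds $U$ into this kernel.

Let $S(x,y)=(x-y)\wedge X(x,y)$. It is antisymmetric by (2), and it has degree at most $N$ in $x$. It vanishes if $x\in V_{N-1}$ or $y\in V_N$, hence also if $x\in V_N$. So $S\in\Lambda^2U$, and
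$$S(x,y)=u(x)v(y)-v(x)u(y)$$
with orthogonal $u,v\in U$ of equal norm. The norm of $S$ in $L^2(\mu\otimes\mu)$ is $O(\sqrt N)$, which gives the bound on $\|u\|$ and $\|v\|$. Differentiating $S$ at $y=x$ gives (1).

By formula (2), near a node $y$ we have $X(x)=\pm K(y,y)(x-y)+O(|x-y|^2)$. The sign is $+$ on $V_N$ and $-$ on $V_{N-1}$. With the same signs,
$$\operatorname{Jac}(u,v)(y)=\pm K(y,y).\tag{4}$$
We have found $N^2$ simple common zeros, and Bézout's theorem gives (2).

By (4), the winding number of $u+\mathrm iv$ on large circles is $|V_N|-|V_{N-1}|=N$. The leading forms of $u,v$ have no common zero, so they have the same winding number. Each real combination of them thus has $2N$ zeros on the unit circle. This is (3).

Finally, formula (3) gives
$$S(\bar x,x)=-2\mathrm i\int\operatorname{Im}x\wedge(\operatorname{Re}x-t)\,|K(x,t)|^2\,d\mu(t),$$
which is non-zero on $\mathcal C$. But $u_\theta(x)=0$ implies $u_\theta(\bar x)=0$ and hence $S(\bar x,x)=0$. ∎

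To find the limit of the curves $\Gamma_\theta$ we need a Bernstein–Markov inequality.

**Lemma 3.** *Uniformly in $p\in\Pi_n$ and $x\in\mathbb C^2$, one has $|p(x)|\le\|p\|\exp(nG(x)+o(n))$. For each $x$, one has $K_n(x,\bar x)\ge\exp(2nG(x)-o(n))$.*

*Proof.* Fix $\varepsilon>0$. Each point of $J$ is the centre of a small disc in a complex line, contained in $\{G<\varepsilon\}$, on whose boundary $W\neq0$. Compactness, the maximum principle and the Bernstein–Walsh inequality give $\|r\|_J\le C_\varepsilon\exp(\varepsilon\deg r)\|Wr\|_J$ for all $r$.

If $r\ge0$ on $J$, then Lemma 2(3) gives $0\le\omega r\le(Er)\circ F$ on a dense subset of $J$. Hence $\|Wr\|_J\le C\|Er\|_J$. Start with $r=p^2$ and apply these two estimates $O(\log n)$ times, until the constant $\|p\|^2$ is reached. Since $\varepsilon$ is arbitrary, $\|p\|_J\le\|p\|\exp(o(n))$. The first claim now follows from the Bernstein–Walsh inequality.

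For the second claim, apply $K_n(x,\bar x)\ge|p(x)|^2/\|p\|^2$ to the $\lfloor n/m^k\rfloor$-th powers of the components of $F^k$, which are bounded by $R$ on $J$. Let $n\to\infty$ and then $k\to\infty$. On $J$ it suffices that $K_n\ge1$. ∎

For a smooth, locally closed complex curve $O\subset\mathbb C^2$, let $T_O=dd^c(G|_O)$, normalized so that $dd^c\log|z|=\delta_0$. This measure has no atoms, since $G$ is continuous. In what follows, $N\to\infty$ through the powers of $m$.

**Proposition 3.** *Let $[\Gamma_\theta\cap O]$ count the zeros of $u_\theta|_O$ with multiplicity. Then*
$$\frac1{\pi N}\int_0^\pi[\Gamma_\theta\cap O]\,d\theta\longrightarrow T_O\quad\text{weakly on }O .$$
*Moreover, all points of $J_g$ are real.*

*Proof.* Let $P$ and $Q$ be entries of $\mathbb P_{N-1}$ and $\mathbb P_N$. By Proposition 2(2) and Max Noether's theorem, $PQ=\alpha u+\beta v$ with $\alpha,\beta\in\Pi_{N-1}$. At $y\in V_N$, formula (4) gives $\alpha(y)=\operatorname{Jac}(PQ,v)(y)/K(y,y)$, and $K(y,y)\ge1$.

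For $N=m^k$ we have $V_N=F^{-k}(V_1)$, so $G=O(1/N)$ on $V_N$. Lemma 3 and Cauchy's estimates give $|\alpha|\le\exp(o(N))$ on $V_N$. Hence $\|\alpha\|^2=\mathcal L_N(\alpha^2)\le\exp(o(N))$, and likewise for $\beta$. By Lemma 3 again,
$$|\mathbb P_{N-1}|\,|\mathbb P_N|\le(|u|+|v|)\exp(NG+o(N)).$$
By (2) with $y=\bar x$, the left side is at least a fixed positive multiple of $|\operatorname{Im}x|\,K(x,\bar x)$. Together with Lemma 3, this shows that $\frac1N\log(|u|+|v|)$ is at most $G+o(1)$ and tends to $G$ at every non-real point.

Jensen's formula gives
$$\frac1{\pi N}\int_0^\pi\log|u_\theta|\,d\theta=\frac1N\log\frac{\max|u\pm\mathrm iv|}{2}.$$
These functions are subharmonic on $O$, locally uniformly bounded above, and converge to $G$ almost everywhere. So they converge in $L^1_{\rm loc}(O)$. Applying $dd^c$ proves the first claim.

By Proposition 2(4), $G$ is then pluriharmonic on $\mathcal C$. If the direction of $x$ is not real, then $tx\in\mathcal C$ for large $t$, locally uniformly in $x$. By (1), $G_h$ is pluriharmonic near $x$. Thus $\mu_g$ is supported on real directions. ∎

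## 4 Counting folds

Fix an iterate $H=F^j$, of degree $M=m^j$, and put $b=\binom M2$. Let $B=B_j\subset\mathbb C^2$ be the curve of critical values of $H$. Its points at infinity are the critical values of $g^j$.

Choose real forms $\phi_1,\dots,\phi_{M^2}$ that give a basis of $\Pi/\langle H_h\rangle$. They are a basis of $\Pi$ over $\Pi\circ H$, and their degrees add up to $M^2(M-1)$. The trace matrix $\Omega=[\operatorname{Tr}_H(\phi_i\phi_k)]$ therefore satisfies
$$\deg\det\Omega\le4b,\qquad B=\{\det\Omega=0\}.$$
Hermite's theorem [2, Ch. 4] describes $\Omega(y)$ for real $y$. Its corank is $c(y)=M^2-|H^{-1}(y)|$. The number $\nu(y)$ of its negative eigenvalues is the number of non-real conjugate pairs in $H^{-1}(y)$. Since $H^{-1}(V_n)=V_{Mn}$, the matrix $\Omega$ is positive semidefinite at the nodes, and
$$\sum_{y\in V_n}c(y)=M^2\binom{n+1}2-\binom{Mn+1}2=bn.\tag{5}$$

Over a smooth point of $B$, the map $H$ has the local form $(s,t)\mapsto(s,t^\rho)$ at each preimage. The determinant of $\Omega$ vanishes along $B$ to order $\kappa=\sum(\rho-1)$, the sum being over the preimages. When one crosses a smooth real arc of $B$, each real preimage with even $\rho$ changes $\nu$ by $\pm1$, and the other preimages do not change it.

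So $\nu$ jumps by at most $\kappa$. Equality holds exactly if all ramified preimages are real, have $\rho=2$, and have their two sheets non-real on the same side of the arc. In that case we call the point a *fold* and that side its *complex side*. Being a fold is a locally constant property on the smooth real part of $B$.

The curve $\Gamma_\theta$ meets $\{\det\Omega=0\}$ at most $4bN$ times. Roughly half of these intersections are used at the nodes, by (5). The other half are needed for $\nu$ to rise from zero to its value near infinity. This leaves a bounded number for everything else.

Call a point of $\Gamma_\theta\cap B$ *good* if it is a fold, the intersection is transversal, and $X$ points to the complex side.

**Lemma 4.** *For every $N\geq2$ and all but finitely many $\theta\in[0,\pi)$, at most $4b$ of the intersections of $\Gamma_\theta$ with the smooth part of $B$ lie outside $V_{N-1}\cup V_N$ and are not good. They are counted with multiplicity.*

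*Proof.* For all but finitely many $\theta$, the curve $\Gamma=\Gamma_\theta$ is smooth and shares neither a component nor a point at infinity with $B$. Let $\operatorname{ord}(y)$ be the order of $\det\Omega|_\Gamma$ at $y$. By Bézout's theorem, $\sum_y\operatorname{ord}(y)\le4bN$.

In this proof "node" means a point of $V_{N-1}\cup V_N$. By Proposition 2(1), $X$ is tangent to $\Gamma$ and vanishes on it only at the nodes. It orients the real part of $\Gamma$ with the nodes removed. Apart from closed ovals, each resulting arc starts in $V_N$. It finishes in $V_{N-1}$ or at one of the $2N$ ends at infinity.

At a real point $y\in\Gamma$ that is not a node, let $\epsilon(y)$ be the jump of $\nu$ in the direction of $X$. Put $\epsilon=0$ at non-real points. At a node, let $\nu_2(y)$ be the sum of the values of $\nu$ on the two adjacent half-branches. Summing along the arcs gives
$$\sum\epsilon(y)=\sum_{\text{ends}}\nu+\sum_{V_{N-1}}\nu_2(y)-\sum_{V_N}\nu_2(y).\tag{6}$$

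By Rellich's theorem, the eigenvalues of $\Omega$ are analytic along real branches of $\Gamma$. Hence $|\epsilon|\le\operatorname{ord}$. At a node exactly $c(y)$ eigenvalues vanish, and the others are positive. An eigenvalue vanishing to first order contributes $1$ to $\nu_2$. One vanishing to higher order contributes $0$, $1$ or $2$. Thus $|\nu_2-c|\le\operatorname{ord}-c$, that is,
$$2c-\operatorname{ord}\le\nu_2\le\operatorname{ord}.$$

Over a point at infinity of $\Gamma$, the curve $H^{-1}(\Gamma)$ consists of $M$ smooth germs, by (∗). Each has at most two real half-branches. So the two corresponding ends of $\Gamma$ together carry at most $2M$ real sheets out of $2M^2$. They contribute at least $M^2-M=2b$ to (6). With (5) we obtain
$$\sum\epsilon(y)\ge2bN+2b(N-1)-\sum_{\text{nodes}}\operatorname{ord}(y).$$
Subtracting this from the Bézout bound gives
$$\sum_{y\text{ not a node}}\big(\operatorname{ord}(y)-\epsilon(y)\big)\le2b .$$
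All terms are non-negative. At a smooth point of $B$ with intersection multiplicity $i$ we have $\operatorname{ord}=i\kappa$ and $\epsilon\le\kappa$. The term is therefore at least $i/2$, unless $i=1$ and $\epsilon=\kappa$. In that case the point is good. ∎

**Proposition 4.** *Let $y$ be a smooth point of $B$ with $|y|>R$ that lies in the support of $T_B$. Then $y$ is a fold. Let $\gamma$ be a sufficiently short real arc of $B$ with $y$ in its interior, oriented so that the complex side is on its right. Then $\arg(u+\mathrm iv)$ increases along $\gamma$ by at least $c_\gamma N$ for all large $N=m^k$, where $c_\gamma>0$.*

*Proof.* Let $O\subset B$ be a small disc around $y$. By Proposition 3, the average over $\theta$ of the number of points of $\Gamma_\theta\cap O$ is at least a positive multiple of $N$. By Lemma 4, all but $4b$ of these points are good. So folds accumulate at $y$, and $y$ is a fold.

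By Proposition 2(1),
$$\int_\gamma d\arg(u+\mathrm iv)=\int_0^\pi\sum_{\gamma\cap\Gamma_\theta}\operatorname{sign}(X\wedge\gamma')\,d\theta .$$
Good points have sign $+1$, and there are at most $4b$ others. It remains to choose $O$ with its real points in $\gamma$. ∎

## 5 From folds to lines

We apply Proposition 4 on a stable disc through a point of $J_g$. Such discs were studied by Bedford and Jonsson [4]. We construct them directly, since we need to know where they meet the curves $B_j$.

**Lemma 5.** *There is a holomorphic disc $\Delta$ with the following properties.*

1. *It is invariant under complex conjugation and meets $L_\infty$ transversally in one point $p\in J_g$, which is not a critical value of any $g^j$.*
2. *$\Delta\setminus\{p\}$ lies in $|x|>R$, and $G$ is harmonic on it.*
3. *For every $j$, it meets $B_j$ only in smooth points that lie in the support of $T_{B_j}$.*

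*Proof.* Use the coordinates $z=1/(x_1+\mathrm ix_2)$ and $w=(x_1-\mathrm ix_2)z$. Since $J_g$ is real, it lies in $\{z=0,\ |w|=1\}$. Write $p_i=g^i(p)$ and put
$$A=\{p\in J_g:\ |g'(p_i)|\ge\delta^{i+1}\text{ for all }i\ge0\}.$$
The function $\log|g'|$ is $\mu_g$-integrable. By invariance of $\mu_g$, the complement of $A$ has measure $O(1/|\log\delta|)$. So $\mu_g(A)>0$ for small $\delta$.

For $p\in A$ let $D_i=\{|z|<\delta^{4i+8},\ |w-p_i|<\delta^{i+2}\}$. A *graph in $D_i$* means a holomorphic graph $w=\varphi(z)$ over the whole $z$-disc with $\varphi(0)=p_i$. Let $\varphi$ be a graph in $D_{i+1}$, and write $F(z,w)=(z',w')$. On $\overline{D_i}$, Schwarz's lemma gives $\varphi(z')-p_{i+1}=O(\delta^{4i+4})$. Hence
$$w'-\varphi(z')=g'(p_i)(w-p_i)+O(\delta^{2i+4}),$$
with a constant depending only on $F$. On the circle $|w-p_i|=\delta^{i+2}$ the first term has modulus at least $\delta^{2i+3}$. For small $\delta$, Rouché's theorem shows that the preimage of $\varphi$ in $D_i$ is a graph in $D_i$.

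Start with the graph $w=p_k$ in $D_k$, which lies on a real line through the origin. Pull it back to a graph $\Delta_{p,k}$ in $D_0$. By (∗), the jets of these graphs at $p$ stabilize. By Montel's theorem they converge to a graph $\Delta_p$, whose germ at $p$ is invariant under conjugation.

The functions $G_k=m^{-k}G_h\circ F^k$ converge to $G$ uniformly near $L_\infty$, and $G_k$ is harmonic on $\Delta_{p,k}\setminus\{p\}$. So $G$ is harmonic on $\Delta_p\setminus\{p\}$.

Now let $O'\Subset O$ be holomorphic discs in the part of $\mathbb C^2$ near $L_\infty$. By (1),
$$dd^c(G_k|_O)=m^{-k}\int[\{q\wedge F^k=0\}\cap O]\,d\mu_g(q).$$
The curve $\{q\wedge F^k=0\}$ contains the distinct graphs $\Delta_{p,k}$ with $p\in A\cap g^{-k}(q)$. Since $(g^k)^*\mu_g=m^k\mu_g$, the left side gives $O'$ a mass of at least $\mu_g\{p\in A:\Delta_{p,k}\cap O'\ne\emptyset\}$. Hurwitz's theorem and Fatou's lemma yield
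$$\mu_g\{p\in A:\Delta_p\text{ meets }O'\text{ in an isolated point}\}\le T_O(\overline{O'}).$$

We use this bound twice. First, cover the smooth points of the $B_j$ near $L_\infty$ that lie outside $\operatorname{supp}T_{B_j}$ by countably many discs of mass zero. Second, around each singular point of a $B_j$, take shrinking discs in the line $z=\text{const}$, and recall that $T_O$ has no atoms. Finally, discard the countably many $p$ that are critical values of some $g^j$. For the remaining $p$, all intersections of $\Delta_p$ with $B_j$ are isolated. So (3) holds for almost every $p\in A$, and we take for $\Delta$ a small symmetric disc in such a $\Delta_p$. ∎

After a rotation and further shrinking, $\Delta=\{(1/z,\varphi(z)):|z|\le r\}$. Here $1/r>R$, the function $\varphi$ is real on the real axis, and $z=0$ is the point $p$. The real affine points of $\Delta$ form two *rays*.

**Lemma 6.** *For every $j$, each irreducible component of $F^{-j}(\Delta)$ meets $L_\infty$ in exactly one point. This point is real and the intersection is transversal.*

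*Proof.* By Lemma 5 and Proposition 4, $\Delta\cap B_j$ is a finite set of folds.

*Claim. If a ray crosses the real curve $B_j$ at $y$, then it enters the complex side when it is followed towards infinity.*

We may assume $y_1>R$. Suppose that the claim fails, and orient a short arc $\gamma\subset B_j$ around $y$ as in Proposition 4. The inner part of the ray is then on the right of $\gamma$. So $\gamma$ runs from a point above the ray to a point below it.

Join the same two points by going vertically down to the ray, then along the ray, and then vertically down again. This path is homotopic to $\gamma$ in the half-plane $x_1>R$, where $u+\mathrm iv\neq0$. In this half-plane $X_1>0$ by (3), so $\arg(u+\mathrm iv)$ decreases on the vertical parts. On the middle part, its total variation is the integral over $\theta$ of the number of zeros of $u_\theta$. This is $o(N)$ by Proposition 3, because $G$ is harmonic on $\Delta\setminus\{p\}$. The increase along $\gamma$ is thus at most $o(N)$. This contradicts Proposition 4 and proves the claim.

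Over the upper half of $\Delta$ there is no branching, so there are $M^2$ sheets. The sheets over the lower half are their conjugates. Group the upper sheets into blocks according to their limit in $g^{-j}(p)$ as $z\to0$.

The point $0$ and the points of $B_j$ cut $[-r,r]$ into intervals. Over each interval, complex conjugation of boundary values defines an involution of the upper sheets. This involution prescribes how the upper sheets are glued to the lower ones.

For the two intervals adjacent to $0$, the involution preserves the blocks, because $g^{-j}(p)\subset J_g$ is real. Now move away from $z=0$. Where the ray touches $B_j$ without crossing it, the involution does not change. Where it crosses, it leaves the complex side of a fold, by the claim. Some conjugate pairs of sheets become real, so the involution only loses transpositions.

All the involutions therefore preserve the blocks, and no component contains two points of $g^{-j}(p)$. Each component contains at least one, since it covers $\Delta$. Transversality follows from (∗). ∎

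**Proposition 5.** *For every $q\in J_g$ there is a real line $\ell$ of direction $q$ such that all $F^l(\ell)$, $l\geq1$, are lines.*

*Proof.* Let $\Sigma$ be a component of $F^{-j}(\Delta)$, and let the real unit vector $q'$ represent its point at infinity. On the normalization of $\Sigma$, the function $\eta=q'\wedge x$ is holomorphic, and $\xi=q'_1x_1+q'_2x_2$ has exactly one pole, which is simple.

On the boundary of $\Sigma$ we have $G=O(m^{-j})$. So the boundary lies within a distance $\varepsilon_j\to0$ of the real set $J$. For large $j$, the maximum principle gives $|\eta|\le2R$ and $|\operatorname{Im}\eta|\le\varepsilon_j$ on $\Sigma$. By the argument principle, the part of $\Sigma$ over $|\xi|>2R$ is a graph $\eta=\eta(\xi)$. By Montel's theorem, any sequence of such graphs with $j\to\infty$ has a subsequence that converges to a real constant. In other words, the subsequence converges to a real line.

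The sets $g^{-j}(p)$ accumulate at every point of $J_g$. So we can choose components $\Sigma_j$, along a sequence $j\to\infty$, whose points at infinity tend to $q$. For fixed $l$, the image $F^l(\Sigma_j)$ is a component of $F^{-(j-l)}(\Delta)$. Along a diagonal subsequence, these images converge to a line for every $l\ge0$. By continuity, $F^l$ maps the limit line for $l=0$ to the limit line for $l$. ∎

## 6 The classification

**Proposition 6.** *After a real affine change of coordinates, $F(e(s_1,s_2))=e(f(s_1),f(s_2))$ for a real polynomial $f$ of degree $m$.*

*Proof.* The complex affine lines all of whose iterated images are lines form a Zariski closed set $Y$ in the surface of affine lines. Suppose that the forward orbit of $q\in L_\infty$ contains no critical point of $g$. By (∗), two members of $Y$ with direction $q$ have contact of infinite order, so they coincide. This applies to all but countably many $q$. By Proposition 5, uncountably many directions occur in $Y$.

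So $Y$ has exactly one component that dominates $L_\infty$, and this component maps birationally onto $L_\infty$. It extends to a real morphism $q\mapsto\ell_q$ from $L_\infty$ to the dual projective plane, with $F(\ell_q)=\ell_{g(q)}$. For generic $q$, counting degrees gives
$$F^{-1}(\ell_q)=\bigcup_{g(q')=q}\ell_{q'} .\tag{7}$$

Call $q$ a *pole* if $\ell_q=L_\infty$. The poles form a finite set that is completely invariant under $g$, so there are at most two [3]. If there were none, then $\ell_q=\{q\wedge x=\tau(q)\}$ with $\tau$ linear, and the lines would pass through one point. By (7), $F$ would be homogeneous about that point. Then $J$ would contain an open subset of $\mathbb C^2$, contrary to Lemma 1.

Choose complex linear coordinates in which the lines are $x_2=sx_1+\tau(s)$, with one pole at $s=\infty$ and the other, if present, at $s=0$. Then $g^2$ is a polynomial in $s$. The function $\tau$ is a Laurent polynomial of degree $k+1\geq2$, with a pole of order $k'\ge0$ at $0$. Let $s_i(x)$ be the $k+k'+1$ roots of
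$$s^{k'}\big(\tau(s)+x_1s-x_2\big).$$
Their elementary symmetric functions $e_k$ and $e_{k+1}$ are affine coordinates of the plane, and the other $e_i$ are constant. By (7), for generic $x$ each of the distinct roots $s_i(F(x))$ is the image of a root $s_i(x)$. Hence $g$ maps the roots for $x$ onto the roots for $F(x)$, with multiplicities.

*Claim (1). $k=1$ and, by symmetry, $k'\le1$.*

If $k\ge2$, then $e_1$ is constant. So $\sum_ig^{2j}(s_i)$ is constant for all $j$. Give $e_k$ and $e_{k+1}$ the weights $k$ and $k+1$. By Waring's formula for power sums, every monomial in $e_k,e_{k+1}$ of weight $m^{2j}$ occurs in this sum with a non-zero coefficient. Such monomials exist for large $j$. This contradiction proves Claim (1).

*Claim (2). $k'=0$.*

Otherwise there are three roots, and their product is a constant $c\neq0$. Replace $F$ by $F^2$, which forms a decomposable pair with $\mathcal L$ of radix $M=m^2$. After scaling $s$, the map acts by $s_i\mapsto s_i^M$. This is the Chebyshev map of type $A_2$. We have $c^M=c$ and $J=\{|s_1|=|s_2|=|s_3|=1\}$, and
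$$\operatorname{Jac}F=M^2\prod_{i<l}\frac{s_i^M-s_l^M}{s_i-s_l}.$$

The Jacobian vanishes simply along the curves $s_1=\zeta s_2$, where $\zeta^M=1\ne\zeta$, and nowhere else. Each of these curves contains an arc in the interior of $J\subset\mathbb R^2$, and the Jacobian changes sign across this arc. By Lemma 2(3), $W$ vanishes on all these curves. So $\omega$ is a polynomial, and $E=M^{-2}\operatorname{Tr}$ by Lemma 2(4).

A point with distinct roots $s_i$ has $M^2$ distinct preimages, given by $t_i^M=s_i$ and $t_1t_2t_3=c$. Summing over them gives $\operatorname{Tr}e_1=\operatorname{Tr}e_2=0$, so $\mathcal L(e_1)=\mathcal L(e_2)=0$. Thus $e_1=e_2=0$ at the single node of level one. Its roots are the three distinct cube roots of $c$. This gives $|V_M|=M^2>\binom{M+1}2$, which proves Claim (2).

There is thus a single pole, and it is real. So the coordinates can be chosen real, $\tau$ is a real quadratic, and $f=g$ is a real polynomial. The real affine coordinates $(e_1,e_2)$ have the required property. ∎

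**Theorem 2 (Classification in two variables).** *Up to a real affine change of coordinates, the decomposable pairs in two variables are exactly the symmetric squares of the decomposable pairs in one variable.*

*Proof.* One direction is Proposition 1. For the other, we use the coordinates of Proposition 6. It remains to identify $\mathcal L$.

We have $J=e(J_f\times J_f)$, and the diagonal shows that $J_f$ is real. Let $[\alpha,\beta]$ be the convex hull of $J_f$. The polynomials $f-\alpha$ and $f-\beta$ have only real roots, so all critical points of $f$ are real. At a critical point $t$ with $f(t)\neq\alpha,\beta$, Laguerre's inequality shows that $(f(t)-\alpha)f''(t)$ and $(f(t)-\beta)f''(t)$ are both negative. So no critical value lies in $(\alpha,\beta)$.

For a critical value $c$, the affine function $\Lambda=(s_1-c)(s_2-c)=e_2-ce_1+c^2$ is therefore non-negative on $J$. At a node $y\in V_n$,
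$$\lambda_n(y)\Lambda(y)=\int\Lambda\,l_y^2\,d\mu>0,$$
since the non-zero polynomial $\Lambda l_y$ cannot vanish $\mu$-almost everywhere. So if $e(s_1,s_2)$ is a node, neither $s_1$ nor $s_2$ is a critical value of $f$. The node has $m^2$ preimages if $s_1\ne s_2$, and $m^2-\binom m2$ preimages if $s_1=s_2$. By (5), the set
$$Z_n=\{s:\ e(s,s)\in V_n\}$$
has exactly $n$ elements. They are real, and $f^{-1}(Z_n)=Z_{mn}$. Let $p_n$ be the monic polynomial with these roots, and let $p_0=1$.

We show that $V_n=e(Z_n\times Z_n)$ for all $n$. This holds for $n=1$, and hence for all powers of $m$. So it suffices to pass from $N$ to $N-1$.

Write $p\odot r=p(s_1)r(s_2)+r(s_1)p(s_2)$. If the statement holds for $N$, comparing dimensions gives
$$\mathcal V_N=\{p_N\odot r:\ \deg r\le N\}.\tag{8}$$
So the polynomials of Proposition 2 have the form $u=p_N\odot r$ and $v=p_N\odot\tilde r$. They vanish at $e(s,s)$ for $s\in Z_{N-1}$, and $Z_{N-1}\cap Z_N=\emptyset$. Hence $p_{N-1}$ divides $r$ and $\tilde r$. Then $u$ and $v$ vanish on $e(Z_{N-1}\times Z_{N-1})$. This set is disjoint from $V_N$ and has $\binom N2$ points. By Proposition 2(2) it equals $V_{N-1}$.

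Now (8) holds at all levels, so $\mathcal L(p_n\odot p_k)=0$ unless $n=k=0$. Put $\sigma(r)=\frac12\mathcal L(r\odot1)$. Then $\mathcal L$ and $\sigma\otimes\sigma$ agree on the basis $p_n\odot p_k$, $k\leq n$. So $\mathcal L$ is the symmetric square of $\sigma$.

We have $\sigma(r^2)\ge0$ because $\mu$ lives on $J$. Also $\sigma(r^2)^2=\|r(s_1)r(s_2)\|^2>0$ for $r\ne0$. So $\sigma$ is positive definite. As in the proof of Proposition 1, its nodes are the $s$ with $e(s,s)\in V_n$, that is, the sets $Z_n$. Hence $(\sigma,f)$ is decomposable. ∎

The $C_2$ model of [22] is, in affine coordinates, the symmetric square of the arcsine measure with the map $T_m$. It is the only possibility on a region of the plane.

**Corollary 1 (Uniqueness of the $C_2$ transform).** *Let $(\mathcal L,F)$ be a decomposable pair in two variables. Either the support of $\mathcal L$ is totally disconnected, or the pair is affinely equivalent to the symmetric square of $\big(ds/(\pi\sqrt{1-s^2}),\,\pm T_m\big)$.*

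*Proof.* If $J_f$ contains no interval, it is a Cantor set. Then $J$ is totally disconnected, since $e$ is injective on $s_1\le s_2$.

Otherwise an iterate of $f$ maps an interval in $J_f$ onto $J_f$, so $J_f$ is an interval. Then $f$ is affinely conjugate to $\pm T_m$ [3]. The zeros of $f'$ are simple and lie inside $J_f$. By Lemma 2(3) and (4), applied to $(\sigma,f)$, we get $E=\operatorname{Tr}/m$. The arcsine measure is invariant under this operator. Since $\sigma(r)=E^kr$ for large $k$, it equals $\sigma$. ∎

For equilibrium measures the decomposition does not have to be assumed.

**Corollary 2 (Equilibrium measures).** *Let $F$ be a regular polynomial map of $\mathbb C^2$ of degree $m\geq2$ with $\operatorname{supp}\mu_F\subset\mathbb R^2$. Then $\mu_F$ has a Gaussian cubature of every odd degree if and only if $F$ is conjugate, by a real affine map, to the symmetric square of a real polynomial with real Julia set.*

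*Proof.* By equidistribution of preimages, the equilibrium measure of the symmetric square of $f$ is the symmetric square of $\mu_f$. It is Gaussian by Example 1 and Proposition 1.

Conversely, let $\mathcal L=\mu_F$ be Gaussian. The functionals $\mathcal L_{mn}$ and $m^{-2}\mathcal L_n\circ\operatorname{Tr}$ agree with $\mathcal L$ on $\Pi_{2mn-1}$. By Example 1, both vanish on the ideal generated by $\mathcal V_n\circ F$. The leading forms of these generators generate $\langle F_h\rangle^n$, which contains all forms of degree at least $mn+m-1$. So the ideal and $\Pi_{2mn-1}$ together span $\Pi$, and the two functionals are equal. Comparing their supports gives $V_{mn}=F^{-1}(V_n)$, and Theorem 2 applies. ∎

**Example 2.** In radix two, the maps that occur in two variables are, up to real affine conjugation,
$$F_c(x_1,x_2)=\big(x_1^2-2x_2-2c,\ \ x_2^2-c\,x_1^2+2c\,x_2+c^2\big),\qquad c\ge2 .$$
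These are the symmetric squares of $s^2-c$. For $c=2$ one obtains the cosine transform on triangles of [22, 23]. For each $c>2$ the equilibrium measure lives on a Cantor set. By Theorem 1, its orthogonal transform on $n(n+1)/2$ points takes $O(n^2\log n)$ operations for $n=2^k$.

**Remark 1.** Proposition 1 and Theorem 1 hold in every dimension. The converse uses the pencil of Proposition 2, which is specific to two variables. We do not know whether Theorem 2 holds for $d\ge3$, and we have not considered weighted degrees.
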